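# Exponential worst-case cost of reconstructing directed networks from snapshots beyond weak coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

At sufficiently weak coupling, thresholding correlations reveals which pairs of units in a noise-driven diffusive network are linked. One may hope that a better use of the same equal-time statistics extends this guarantee to stronger coupling. Here we show that, for unweighted directed networks of $N$ units with in-degrees at most $\Delta$, no method extends the range of universal reconstructibility by more than a constant factor. For coupling $\alpha\le 1/(4\Delta)$, thresholding needs only $O(\alpha^{-2}\log N)$ independent snapshots. At a particular coupling $\alpha\sim\sqrt2/\Delta$, explicit networks with different linked pairs have exactly the same stationary distribution. Moreover, once $\Delta$, $\alpha\Delta$ and $N/\Delta$ exceed an absolute constant, every estimator needs $\Omega(2^{N/\Delta})$ independent snapshots in the worst case. Exponential growth is the correct order: for fixed $\Delta$ and fixed rational $\alpha$ with $4/\alpha\notin\mathbb Z$, $2^{O(N)}$ snapshots suffice.

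## Introduction

The interactions in a network are often inferred from the joint fluctuations of its units. For linear units with diffusive coupling and independent noise, Lünsmann, Kirst and Timme proved that every topology becomes reconstructible by correlation thresholding, up to link directions, once the coupling is weak enough [1]. They also showed that common cause and relay structures defeat thresholding at stronger coupling, and called for other methods. Related limits of pairwise scores are known for spin and epidemic dynamics [2, 3].

In several familiar settings, such a failure is a shortcoming of the method only. Ising and Gaussian graphical models of bounded degree and fixed interaction strengths can be learned from $O(\log N)$ samples, however strong the coupling [4, 5]. Undirected diffusive networks can be read off the inverse covariance [6].

Directed linear networks observed through snapshots are studied as continuous Lyapunov models [7]. If there are no mutual links and the graph is known, the covariance determines the weights [8]. Two such graphs with different linked pairs generate different families of covariances, although the families may intersect when the weights are free [9]. A lasso recovers the graph under an irrepresentability condition [10]. The sample-size lower bounds we know of concern observed trajectories and are at most polynomial [11, 12]. Is the loss of reconstructibility in directed networks again only a shortcoming of thresholding?

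Here we show that it is not, even if all links have unit weight and all dynamical parameters are known. We first construct different topologies with identical covariance at a coupling of order $1/\Delta$. Such coincidences occur only at countably many couplings. Our main result is that, for large $\Delta$, exponentially close coincidences occur at *every* coupling above a constant multiple of $1/\Delta$. At fixed large $\Delta$, the worst-case number of snapshots therefore changes from logarithmic to exponential in the network size.

## Model and Methods

We use the dynamics of [1],

$$\dot x_i=-x_i+\alpha\sum_{j=1}^N A_{ij}(x_j-x_i)+\gamma\eta_i(t),$$

with independent standard white noises $\eta_i$ and $\alpha,\gamma>0$. Here $A_{ij}=1$ if unit $j$ acts on unit $i\neq j$, and $A_{ij}=0$ otherwise. Let $\mathcal N(N,\Delta)$ be the class of networks on $N$ units whose in-degrees $d_i=\sum_jA_{ij}$ are at most $\Delta$. As in [1], the target is the undirected representation $A'_{ij}=\max(A_{ij},A_{ji})$.

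The stationary state is a centered Gaussian with covariance $\sigma$. Put $L=\operatorname{diag}(d_i)-A$, $z=1/\alpha$ and $\Sigma=2\alpha\sigma/\gamma^2$. Then

$$(z+L)\Sigma+\Sigma(z+L)^{\mathsf T}=2I,\qquad \Sigma=2\int_0^\infty e^{-2zt}e^{-Lt}e^{-L^{\mathsf T}t}\,dt. \tag{1}$$

The correlations are $C_{ij}=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$.

A *snapshot* is an independent draw of all $N$ variables from the stationary state. Estimators may know $\alpha$, $\gamma$ and $\Delta$, and have unlimited computing time. Let $n_*(N,\Delta,\alpha)$ be the least number of snapshots from which some estimator returns $A'$ with probability at least $3/4$ for every $A\in\mathcal N(N,\Delta)$. We write KL for the Kullback–Leibler divergence between two stationary distributions.

We use two standard facts.

- For $0<\varepsilon<1$, $O(\varepsilon^{-2}\log N)$ snapshots determine all $\Sigma_{ij}$ to within $\varepsilon\sqrt{\Sigma_{ii}\Sigma_{jj}}$ with probability at least $3/4$. This follows from Bernstein's inequality and a union bound.
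- By Pinsker's inequality, the laws of $n$ snapshots from two networks have total variation distance at most $\sqrt{n\,\mathrm{KL}/2}$ [13].

## Results

### Logarithmic cost at weak coupling.

As a point of comparison, we first make the argument of [1] quantitative, in the manner of [2] and without optimizing constants.

The matrix $e^{-Lt}$ is stochastic, so (1) gives $\Sigma_{ij}\ge0$ and $1/(z+\Delta)\le\Sigma_{ii}\le1/z$. For $i\ne j$,

$$(2z+d_i+d_j)\Sigma_{ij}=\sum_l\left(A_{il}\Sigma_{lj}+A_{jl}\Sigma_{li}\right).$$

Applied to the largest off-diagonal entry, this shows that all off-diagonal entries are at most $1/z^2$. Inserting these bounds again yields

$$C_{ij}\le\alpha^2\Delta\quad\text{if }A'_{ij}=0,\qquad C_{ij}\ge\frac{\alpha}{2}(1+\alpha\Delta)^{-3/2}\quad\text{if }A'_{ij}=1.$$

For $\alpha\Delta\le1/4$, the first bound is at most $0.25\alpha$ and the second exceeds $0.35\alpha$. Thresholding the empirical correlations at $0.3\alpha$ therefore gives

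$$n_*=O(\alpha^{-2}\log N)\qquad\text{for }\alpha\Delta\le 1/4. \tag{2}$$

### Different topologies with identical covariance.

Fix integers $p\ge1$ and $m>2p$. Take groups $T^+,T^-$ (twins) and $R^+,R^-$ (relays) of $p$ units each, groups $U^+,U^-$ of $m$ units each, and a group $S$ of $m-p$ sources. Connect the groups all-to-all according to

$$U^\pm\to T^\pm,\qquad T^\mp\to U^\pm,\qquad T^\mp\to R^\pm,\qquad R^\pm\to U^\pm,\qquad S\to U^\pm. \tag{3}$$

This network has maximal in-degree $\Delta=m+p$, $N=3\Delta$ units and no mutual links. Pair each unit of $T^+$ with one of $T^-$. The two members of a pair are adjacent to different relays, so exchanging their labels changes $A'$.

**Result 1.** *At the coupling given by*

$$1/\alpha=\sqrt{m(m-p)/2}-p, \tag{4}$$

*the covariance of network (3) is unchanged by exchanging any of the $p$ twin pairs. Hence $2^p$ networks with different undirected representations have the same stationary distribution.*

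The proof is in Appendix A. The mechanism is a cancellation between two routes. A relay is correlated with one twin through a direct link, and with the other through the path $R^\pm\to U^\pm\to T^\pm$. At coupling (4) the two effects balance.

For example, $p=1$ and $m=9$ give two indistinguishable networks of 30 units at $\alpha=1/5$. Taking $p=1$ and $m=\Delta-1$ gives, for every $\Delta\ge4$, a coupling at which reconstruction is impossible, with $\alpha\Delta\to\sqrt2$. Thus the interval of couplings, starting at zero, on which all networks of in-degree at most $\Delta$ are reconstructible from equal-time statistics has length of order $1/\Delta$ even for the best method.

### Exponential cost at all sufficiently strong couplings.

Result 1 needs a special value of $\alpha$. Our main result does not.

**Result 2.** *There are absolute constants $c_0,c>0$ such that the following holds whenever $\Delta\ge c_0$, $\alpha\ge c_0/\Delta$ and $N\ge c_0\Delta$.*

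*(a) There are two networks in $\mathcal N(N,\Delta)$ with different undirected representations for which $\mathrm{KL}=O(2^{-N/\Delta})$. Their correlation matrices differ entrywise by $O(2^{-N/(2\Delta)})$. Consequently,*

$$n_*(N,\Delta,\alpha)\ge c\,2^{N/\Delta}.$$

*(b) If $2\le n\le2^{cN/\Delta}$, then for every estimator based on $n$ snapshots there is a network in $\mathcal N(N,\Delta)$ on which it misclassifies at least $cN\Delta/\log n$ pairs in expectation.*

*All implied constants are absolute.*

A network in the class has at most $N\Delta$ links. Part (b) thus says that, in the stated range, the worst-case error relative to this number decays no faster than $1/\log n$. The hard networks depend on $\alpha$. Their out-degrees are $O(\Delta)$ as well.

The proof is in Appendix B. One would like to restore the balance of Result 1 at a given $\alpha$ by attaching a structure that tunes it. The difficulty is that all attached units are observed, and each could reveal which twin is which. We overcome this with a construction in which the balance at *all* units reduces to two scalar equations, however long the attached structure. A chain of $O(k)$ groups then solves both equations to accuracy $16^{-k}$.

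### Do exponentially many snapshots suffice?

They do at all rational couplings outside an explicit exceptional set.

**Result 3.** *(a) If $4/\alpha$ is not an algebraic integer, then $\Sigma$ determines $A'$ among all unweighted networks.*

*(b) If $1/\alpha=a/b$ with positive integers $a,b$ and $4a/b\notin\mathbb Z$, then*

$$n_*(N,\Delta,\alpha)=O\!\left(b^2(2a+4b\Delta)^{4N}\log N\right).$$

Part (a) is the weak-coupling expansion of [1], carried out in a non-Archimedean absolute value for which $\alpha$ is small (Appendix C). Together, Results 2 and 3 give

$$\log n_*=\Theta(N)\qquad(N\to\infty)$$

for every fixed $\Delta\ge c_0$ and every fixed rational $\alpha\ge c_0/\Delta$ with $4/\alpha\notin\mathbb Z$. In particular, the exponential cost arises even where the exact covariance identifies the linked pairs of every network.

## Conclusions

We have shown that the weak-coupling requirement of [1] is intrinsic to equal-time data from directed networks. Among all methods that use such data and must work for every topology of in-degree at most $\Delta$, thresholding already reaches the largest possible range of couplings, up to a constant factor. For large fixed $\Delta$ and $\alpha\Delta\ge c_0$, the required number of snapshots grows at least exponentially with $N$.

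These are worst-case statements about designed networks, and typical networks may be much easier. The constant $c_0$ comes from a continuity argument and we have not computed it. For $1/4<\alpha\Delta<c_0$, our lower bounds cover only the couplings (4).

The bounds do not apply to methods that use temporal order. The lagged covariance $e^{-(I+\alpha L)t}\sigma$ determines $A$ for small $t>0$ at any coupling [14]. Beyond weak coupling, universal guarantees at moderate cost thus need information of this kind, or assumptions on the topology.

## Appendix A: Block Networks and Twin Pairs

Here we realize signed interactions by unweighted links and derive a criterion for twins to be indistinguishable. The realization is a block version of the usual two-fold lift of a signed graph [15].

### 1. Realizing a signed matrix

A *block system* consists of blocks $a$ with positive integer sizes $m_a$ and an integer matrix $F$ indexed by the blocks. The *margin* of row $a$ is $\vartheta_a=F_{aa}-\sum_{b\ne a}|F_{ab}|$. The system is *admissible* if

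$$\vartheta_a\ge0,\qquad |F_{ab}|\le m_b,\qquad m_aF_{ab}/m_b\in\mathbb Z\qquad(a\ne b). \tag{5}$$

Its network contains two groups $a^+,a^-$ of $m_a$ units for each block. For $b\neq a$, every unit of $a^\pm$ receives $|F_{ab}|$ links from $b^\pm$ if $F_{ab}<0$, and from $b^\mp$ if $F_{ab}>0$. We assign the senders consecutively in cyclic order. By (5), no link is repeated and each sender is used exactly $m_a|F_{ab}|/m_b$ times.

Finally, block $a$ gets $\vartheta_a$ sources of its own. These have no inputs and act on all of $a^+\cup a^-$. Every unit of $a^\pm$ then has in-degree $F_{aa}$.

Let $v_a$ be the vector equal to $\pm1$ on $a^\pm$ and $0$ elsewhere. Let $V$ have columns $v_a$, and put $D=\operatorname{diag}(m_a)$. Counting links gives

$$LV=VF,\qquad L^{\mathsf T}V=VD^{-1}F^{\mathsf T}D.$$

The span of the $v_a$ is thus invariant under $L$ and $L^{\mathsf T}$, and by (1) under $\Sigma$. Writing $\Sigma V=VPD$ and multiplying (1) by $V$, we find

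$$(z+F)P+P(z+F)^{\mathsf T}=2D^{-1}. \tag{6}$$

By Gershgorin's theorem the eigenvalues of $z+F$ have positive real part, so (6) determines $P$.

### 2. Exchanging two units

Let $*$ be a block of size one. Exchanging its two units is the reflection $\Pi=I-2vv^{\mathsf T}$ with $v=v_*/\sqrt2$. We have $\Sigma v=P_{**}v+w$, where $w\perp v$ and

$$|w|^2=\sum_{a\ne *}m_aP_{a*}^2,\qquad \Sigma-\Pi\Sigma\Pi=2(vw^{\mathsf T}+wv^{\mathsf T}). \tag{7}$$

The two covariances have the same determinant. Therefore

$$\mathrm{KL}=\tfrac12\left[\operatorname{tr}(\Sigma^{-1}\Pi\Sigma\Pi)-N\right]=2\left(P_{**}\,v^{\mathsf T}\Sigma^{-1}v-1\right)=\frac{2\,w^{\mathsf T}\Sigma^{-1}w}{P_{**}}.$$

Evaluating (1) on an eigenvector of $\Sigma$ shows that every eigenvalue of $\Sigma$ is at least $1/(z+\|L\|_2)$. Since $P_{**}=v^{\mathsf T}\Sigma v$, it follows that

$$\mathrm{KL}\le2(z+\|L\|_2)^2|w|^2. \tag{8}$$

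### 3. The balance condition

Take a block system $F^\circ$ with a distinguished block $0$, and let $P^\circ$ be its solution of (6). Let $u$ be a 0–1 vector indexed by its blocks. We append $p$ *twin blocks* $*$ of size one, with

$$F_{**}=m_0,\qquad F_{*0}=-m_0,\qquad F_{a*}=u_a\quad\text{for old blocks }a.$$

All other new entries are zero. Define

$$t=\frac1{z+m_0},\qquad r=tu-m_0P^\circ e_0 .$$

**Lemma 1.** *Suppose that the enlarged system is admissible. If $r=0$, then $P_{a*}=0$ for each twin block $*$ and all $a\ne *$. If all old rows of the enlarged system have margin at least $\vartheta>0$, then $|P_{a*}|\le\|r\|_\infty/\vartheta$ for these entries.*

*Proof.* Put $X=\operatorname{diag}(P^\circ,tI_p)-P$. By substitution, $(z+F)X+X(z+F)^{\mathsf T}$ has entries $r_a$ at positions $(a,*)$ and $(*,a)$ for old $a$, and vanishes elsewhere. If $r=0$, uniqueness gives $X=0$.

For twin blocks $*$ and $*'$, possibly equal, the equation reads

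$$2(z+m_0)X_{**'}=m_0(X_{0*'}+X_{*0}).$$

Since $X$ is symmetric, its largest absolute entry is therefore attained at some $(a,b)$ with $a$ old. The equation at that entry gives $(2z+\vartheta_a+\vartheta_b)|X_{ab}|\le\|r\|_\infty$. ∎

### 4. Proof of Result 1

Take old blocks $0$ and $R$ of sizes $m$ and $p$, with

$$F^\circ=\begin{pmatrix}m+p&-p\\0&p\end{pmatrix},\qquad u=\begin{pmatrix}1\\1\end{pmatrix}.$$

Appending $p$ twin blocks gives an admissible system whose network is (3). Equation (6) yields

$$P^\circ_{RR}=\frac1{p(z+p)},\qquad P^\circ_{R0}=\frac1{(z+p)(2z+m+2p)},\qquad P^\circ_{00}=\frac{1/m+pP^\circ_{R0}}{z+m+p}.$$

The condition $mP^\circ_{R0}=t$ is equivalent to $2(z+p)^2=m(m-p)$, which is (4). It implies $mP^\circ_{00}=(1+pt)/(z+m+p)=t$. Thus $r=0$, and Lemma 1 and (7) give $\Pi\Sigma\Pi=\Sigma$ for every twin pair. ∎

## Appendix B: Derivation of the Exponential Lower Bound

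The proof of Result 2 has five steps.

1. We define a family of systems for which $r=0$ reduces to two scalar equations.
2. We show that a chain of blocks can match two prescribed numbers with exponential accuracy.
3. We fix the remaining parameters so that the required numbers are within reach of the chain.
4. We check that the system is admissible.
5. We deduce the statistical bounds.

### 1. Reduction to two equations

We measure sizes and rates in units of a large integer $\lambda$:

$$m_a=\lambda h_a,\qquad F^\circ=\lambda\hat F,\qquad z=\lambda\zeta,\qquad P^\circ=\hat P/\lambda^2 .$$

The parameters $\epsilon,\nu,f_1,f_2>0$ below will be absolute constants, with $1/\epsilon\ge8$ an integer.

The old blocks are a path $B=\{-2k,\dots,7\}$ and two relay blocks $R_1,R_2$. We call $\{0,\dots,7\}$ the *core* and the negative indices the *chain*. The sizes are

$$h_j=\epsilon^{-j}\quad(0\le j\le7),\qquad h_j\in[\tfrac12,\tfrac32]\quad(j<0),\qquad h_{R_1}=h_{R_2}=\nu .$$

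Let $K$ be the antisymmetric tridiagonal matrix on $B$ with

$$K_{j,j+1}=(1-4\epsilon)h_j\quad(0\le j\le6),\qquad K_{j,j+1}=\epsilon h_jh_{j+1}\quad(j<0).$$

Let $\phi\in\mathbb R^B$ vanish on the chain and have core entries

$$(\phi_0,\dots,\phi_7)=(0,-f_1,-f_1,-f_1,0,f_2,f_2,f_2).$$

Put

$$Q=\operatorname{diag}(1/h_j)_{j\in B}+2\nu\phi\phi^{\mathsf T},\qquad G=I-QK,\qquad \mu_1=\tfrac12,\qquad\mu_2=\epsilon .$$

The nonzero parts of $\hat F$ are

$$\hat F_{BB}=G,\qquad \hat F_{BR_i}=(-1)^i\nu(G-\mu_i)\phi,\qquad \hat F_{R_iR_i}=\mu_i. \tag{9}$$

We append $p=\epsilon\lambda/2$ twin blocks with $u=e_0+e_{R_1}+e_{R_2}$.

Because $\phi_0=0$, the matrix $\phi\phi^{\mathsf T}K$ and the vector $G\phi$ are supported on the core. The $8\times8$ core submatrix $G^c$ of $G$ does not depend on the chain. Step 4 shows that $\hat F$ is diagonally dominant, so the processes below have stationary states.

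By (6), $\hat P$ is the stationary covariance of

$$d\xi=-(\zeta+\hat F)\xi\,dt+\sqrt2\,dW,$$

where the $W_a$ are independent Brownian motions with variance $1/h_a$ per unit time. Consider the new variable

$$y=\xi_B+\nu\phi\,(\xi_{R_2}-\xi_{R_1}).$$

By (9), it obeys $dy=-(\zeta+G)y\,dt+\sqrt2\,d\widetilde W$. Per unit time, $\widetilde W$ has covariance $Q$, and its covariance with $W_{R_i}$ is $(-1)^i\phi$.

Antisymmetry of $K$ gives $GQ+QG^{\mathsf T}=2Q$. This is the familiar fact that an antisymmetric drift leaves the covariance unchanged, used for instance in [12]. With $s_i=2\zeta+\mu_i$, we obtain

$$\operatorname{Cov}(y)=\frac{Q}{1+\zeta},\qquad \operatorname{Cov}(y,\xi_{R_i})=2(-1)^i(s_i+G)^{-1}\phi .$$

Now $y_0=\xi_0$ and $Qe_0=e_0$. Writing $\psi(s)=e_0^{\mathsf T}(s+G)^{-1}\phi$, we find

$$\hat P_{R_i0}=2(-1)^i\psi(s_i),\qquad \hat P_{B0}=\frac{e_0}{1+\zeta}+\nu\phi\,(\hat P_{R_10}-\hat P_{R_20}).$$

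Since $m_0=\lambda$, the residual of Lemma 1 satisfies $\lambda r=u/(1+\zeta)-\hat Pe_0$. Therefore

$$\lambda r=E_1e_{R_1}+E_2e_{R_2}+\nu(E_1-E_2)\phi,\qquad E_i=\frac1{1+\zeta}-2(-1)^i\psi(s_i). \tag{10}$$

The whole residual is controlled by the two numbers $E_1$ and $E_2$.

To compute $\psi(s)$, eliminate the chain from $s+G$, starting at block $-2k$. For $j<0$ we have $G_{j,j+1}G_{j+1,j}=-\epsilon^2h_jh_{j+1}$. The diagonal entry at $j\le0$ thus becomes $1+s+h_j\Gamma_j(s)$, where

$$\Gamma_{-2k}=0,\qquad \Gamma_{j+1}=\frac{\epsilon^2}{(1+s)/h_j+\Gamma_j}. \tag{11}$$

The remaining matrix is $s+G^c+\Gamma_0e_0e_0^{\mathsf T}$. The Sherman–Morrison formula gives

$$\psi(s)=\frac{\psi^c(s)}{1+\Gamma_0(s)g(s)},\qquad \psi^c(s)=e_0^{\mathsf T}(s+G^c)^{-1}\phi,\qquad g(s)=e_0^{\mathsf T}(s+G^c)^{-1}e_0. \tag{12}$$

Step 3 ensures that these inverses exist at $s=s_i$ and that $g(s_i)>0$. Then $E_i=0$ holds if $\Gamma_0(s_i)$ equals the target

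$$\tau_i=\frac{2(-1)^i(1+\zeta)\psi^c(s_i)-1}{g(s_i)}. \tag{13}$$

The targets do not depend on the chain.

### 2. Tuning by the chain

Let $\Gamma^*_i$ be the positive root of $\Gamma(1+\mu_i+\Gamma)=\epsilon^2$. Then $0<\Gamma^*_1<\Gamma^*_2\le\epsilon^2$. The next lemma covers a box by its images under contractions. This device is used in [16] to implement hard-core activities with exponential precision.

**Lemma 2.** *There are $\delta,\delta'>0$, depending only on $\epsilon$, with the following property. Let $0\le\zeta\le\delta$, let $|\tau_i-\Gamma_i^*|\le\delta$ for $i=1,2$, and let $0<\omega\le\delta'$. Then both $\tau_i$ are positive, and for every $k\geq1$ there are $h_{-1},\dots,h_{-2k}\in\omega\mathbb Z\cap[\frac12,\frac32]$ such that*

$$|\Gamma_0(s_i)-\tau_i|\le16^{-k}\qquad(i=1,2).$$

*Proof.* Let $T_h$ act on pairs by $(T_h\Gamma)_i=\epsilon^2/((1+s_i)/h+\Gamma_i)$. At $\zeta=0$ we have $T_1\Gamma^*=\Gamma^*$. At $\zeta=0$ and $h=h'=1$, the Jacobian of $T_hT_{h'}\Gamma^*$ with respect to $(1/h,1/h')$ has rows

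$$(1+\mu_i)\,\rho_i\,(-1,\ \rho_i),\qquad \rho_i=(\Gamma_i^*/\epsilon)^2 .$$

It is invertible because $\rho_1\ne\rho_2$.

The implicit function theorem gives a $\delta\in(0,\Gamma_1^*)$ with the following property. For $0\le\zeta\le\delta$, every $\tau$ in the box $\mathcal B=\{\|\tau-\Gamma^*\|_\infty\le\delta\}$ equals $T_hT_{h'}\Gamma^*$ for some $h,h'\in[\frac34,\frac54]$ that depend continuously on $(\tau,\zeta)$.

The inverse maps are $(T_h^{-1}\tau)_i=\epsilon^2/\tau_i-(1+s_i)/h$. On the compact set of solutions just found, both $\tau$ and $T_h^{-1}\tau$ have positive entries. Hence $T_{h'}^{-1}T_h^{-1}\tau$ is uniformly continuous near this set, on which it equals $\Gamma^*$. For a small enough $\delta'\le\frac14$, rounding $h$ and $h'$ to $\omega\mathbb Z$ therefore keeps it in $\mathcal B$.

Every point of $\mathcal B$ is thus the image of a point of $\mathcal B$ under two steps with permitted sizes. Repeating this $k$ times gives $\tau=T_{h_{-1}}\cdots T_{h_{-2k}}\tau'$ with $\tau'\in\mathcal B\subset(0,1)^2$.

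Recursion (11) applies the same maps to $0$ instead of $\tau'$. On nonnegative arguments, each map has Lipschitz constant at most $\epsilon^2h^2<1/4$. The claim follows. ∎

### 3. Choice of the constants

First set $\nu=\zeta=0$. Then $G^c$ does not depend on $\phi$, and the conditions $\tau_i=\Gamma_i^*$ are two linear equations for $(f_1,f_2)$:

$$\psi^c(\mu_i)=\tfrac12(-1)^i\left(1+\Gamma_i^*g(\mu_i)\right). \tag{14}$$

As $\epsilon\to0$, the matrix $G^c$ tends to the matrix with $1$ on the diagonal, $-1$ on the superdiagonal and zeros elsewhere. In this limit $g(s)=1/(1+s)$ and $\psi^c(s)=\sum_j\phi_j(1+s)^{-j-1}$, while $\mu_2$ and $\Gamma_i^*$ tend to zero. The system (14) therefore tends to

$$\tfrac{76}{81}\left(f_1-\tfrac{16}{81}f_2\right)=\tfrac12,\qquad 3(f_2-f_1)=\tfrac12 .$$

This system is nonsingular, with solution $f_1=0.705\ldots$ and $f_2=0.871\ldots$.

In the same limit, the entries of $(G^c-\mu_i)\phi$ are $(1-\mu_i)\phi_j-\phi_{j+1}$, with $\phi_8=0$. Consecutive entries of $\phi$ never have opposite signs, so these numbers have modulus at most $f_2<1$.

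We can thus fix $\epsilon$ so small that (14) has a solution with $f_1,f_2>0$, the matrices $s_i+G^c$ are invertible, and

$$\|(G^c-\mu_i)\phi\|_\infty<1,\qquad g(s_i)>0\qquad(i=1,2). \tag{15}$$

This choice fixes $\delta$ and $\delta'$.

The targets (13) and the quantities in (15) are continuous in $(f_1,f_2,\nu,\zeta)$ near this solution. We may therefore fix rational $f_1,f_2$, a rational $\nu>0$ and a number $\zeta_0\in(0,\delta]$ such that invertibility, (15) and $|\tau_i-\Gamma_i^*|\le\delta$ hold for all $\zeta\in[0,\zeta_0]$. Here $\nu$ can be taken as small as Step 4 requires. None of these constants depends on $k$, $\lambda$ or $\zeta$.

### 4. Admissibility

In units of $\lambda$, the twin blocks add $\epsilon/2$ to the off-diagonal sums of rows $0$, $R_1$ and $R_2$. By (15), the relay columns add at most $2\nu$ to each core row. The old rows of the enlarged system thus obey the following bounds, with implied constants depending only on $\epsilon$.

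| Row | Diagonal entry | Bound on the absolute off-diagonal sum |
|---|---|---|
| $j<0$ | $1$ | $3\epsilon$ |
| $0$ | $1$ | $(1-4\epsilon)+\frac32\epsilon+\frac12\epsilon+2\nu$ |
| $1\le j\le7$ | $1+O(\nu)$ | $(1-4\epsilon)(1+\epsilon)+O(\nu)$ |
| $R_i$ | $\mu_i\ge\epsilon$ | $\epsilon/2$ |

For small $\nu$, every margin is at least $\epsilon/2$, every off-diagonal sum is below $1$, and every diagonal entry is at most $2$.

Next we check $|\hat F_{ab}|\le h_b$ for $a\ne b$. For a core column this holds because $h_b\ge1$. In a chain column the nonzero off-diagonal entries are $\pm\epsilon h_b$. For a relay column it follows from (15). The entries involving twin blocks satisfy (5) by construction.

It remains to make $\lambda h_a$, $\lambda\hat F_{ab}$, $\lambda h_a\hat F_{ab}/h_b$ and $p$ integers. For the core, the relays and $p$, this concerns finitely many fixed rational numbers. It holds whenever $\lambda$ is a multiple of a suitable absolute constant $\lambda_0$, which we also take to exceed $1/(\epsilon\delta')$.

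For the chain, we apply Lemma 2 with $\omega=1/(\epsilon\lambda)$. Then $\epsilon\lambda h_j\in\mathbb Z$ for all $j\le0$. Since $1/\epsilon$ is an integer, this gives all the remaining integrality conditions.

For every such $\lambda$, every $\zeta\in(0,\zeta_0]$ and every $k\ge1$, we have obtained an unweighted network, which we call a *module*. Its in-degrees are at most $2\lambda$. Each chain block contributes at most $4\lambda$ units, including its sources. The module therefore has at most $(8k+c_1)\lambda$ units, for an absolute constant $c_1$. Each unit acts only on blocks of total size $O(\lambda)$, so out-degrees are $O(\lambda)$ and

$$\|L\|_2\le\sqrt{\|L\|_1\|L\|_\infty}=O(\lambda).$$

### 5. Conclusion

For $c_0\ge\max(4\lambda_0,4/\zeta_0)$, choose a multiple $\lambda$ of $\lambda_0$ in $[\Delta/4,\Delta/2]$. Then $\zeta=1/(\alpha\lambda)\le\zeta_0$, and the module has in-degrees at most $\Delta$.

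For $\Gamma_0\ge0$, expression (12) is Lipschitz in $\Gamma_0$ with constant $|\psi^c(s_i)|\,g(s_i)=O(1)$. Lemma 2 and (10) thus give $\|r\|_\infty=O(16^{-k}/\lambda)$. Lemma 1 with $\vartheta=\epsilon\lambda/2$ gives $|P_{a*}|=O(16^{-k}/\lambda^2)$ for $a\neq *$. By (7) and (8), the exchange of any one twin pair satisfies

$$|w|^2=O(k\,256^{-k}\lambda^{-3}),\qquad \mathrm{KL}=O(\lambda^2|w|^2)=O(16^{-k}). \tag{16}$$

All variances are at least $1/(z+2\lambda)$. By (7), the correlations therefore change by $O(\lambda|w|)=O(4^{-k})$.

On the other hand, the twin $*^\pm$ is adjacent to all of $R_i^\mp$ and to none of $R_i^\pm$. The exchange thus reverses the status of all $8\nu\lambda$ pairs formed by these two twins and the relay units.

*Part (a).* Take $k=\lfloor(N/\lambda-c_1)/8\rfloor$, which is positive if $c_0$ is large enough, and add isolated units to reach size $N$. Since $2\lambda\le\Delta$, we have $16^{-k}=O(2^{-N/\Delta})$. This proves the bounds on the divergence and the correlations. Success with probability $3/4$ on both networks requires total variation distance at least $1/2$, and hence $n\,\mathrm{KL}\ge1/2$.

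*Part (b).* We use Assouad's argument [13]. By (16), we can choose $k=O(\log n)$ with $n\,\mathrm{KL}\le1/2$. A module then has $O(\Delta\log n)$ units, which is at most $N$ if $c$ is small enough. Take $\Omega(N/(\Delta\log n))$ disjoint modules, fill up with isolated units, and exchange each twin pair independently with probability $1/2$.

Fix one twin pair and condition on all other exchanges. Up to a common relabeling, the two remaining possibilities are those compared in (16), together with identical independent components. Their $n$-snapshot laws thus have total variation distance at most $1/2$. Each of the $8\nu\lambda$ affected pairs is then misclassified with probability at least $1/4$.

These sets of pairs are disjoint for different twin pairs. Each module therefore contributes at least $2\nu\lambda p=\nu\epsilon\lambda^2$ errors on average, for a total of $\Omega(N\Delta/\log n)$. Some choice of the exchanges attains at least this average. ∎

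## Appendix C: Reconstructibility at Non-Exceptional Couplings

### 1. Proof of Result 3(a)

Suppose that $4z$ is not an algebraic integer. Then the field $\mathbb Q(z)$ has a non-Archimedean absolute value with $|4z|>1$. For algebraic $z$, this is the standard characterization of algebraic integers by valuations. For transcendental $z$, take $|f(z)|=2^{\deg f}$ for rational functions $f$. In either case integers have absolute value at most $1$, so $|2z|>1$.

Let $\|X\|$ be the largest absolute value of an entry of $X$. The map $\mathcal LX=LX+XL^{\mathsf T}$ has integer coefficients and so does not increase this norm. By (1), the matrix $Y=z\Sigma$ has entries in $\mathbb Q(z)$ and satisfies $Y=I-\mathcal LY/(2z)$. Hence $\|Y\|\le1$, and

$$2z(I-Y)=L+L^{\mathsf T}-\frac{\mathcal L^2Y}{2z}.$$

If two networks have the same $\Sigma$, their matrices $L+L^{\mathsf T}$ therefore differ in norm by at most $1/|2z|<|2|$. The off-diagonal differences lie in $\{0,\pm1,\pm2\}$, and the nonzero members of this set have absolute value at least $|2|$. So the differences vanish, and the two networks have the same $A'$. ∎

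### 2. Proof of Result 3(b)

We use the classical polynomial solution of the Lyapunov equation [17]. The integer matrix $M=aI+bL$ satisfies $M\Sigma+\Sigma M^{\mathsf T}=2bI$. By induction, $M^j\Sigma-\Sigma(-M^{\mathsf T})^j$ is an integer matrix for every $j\ge0$.

Let $\chi(x)=\det(xI+M)$ and $H=\chi(M)$. The Cayley–Hamilton theorem gives $\chi(-M^{\mathsf T})=0$, so $H\Sigma$ is an integer matrix. Moreover, $H=\prod_j(M+\theta_j)$, where the eigenvalues $\theta_j$ of $M$ have positive real part. Thus $H$ is an invertible integer matrix. Its maximal absolute row sum is at most $(2\|M\|_\infty)^N\le(2a+4b\Delta)^N$.

Now take two networks in $\mathcal N(N,\Delta)$ with different undirected representations. By part (a), $\Sigma_1\ne\Sigma_2$. Hence

$$H_1(\Sigma_1-\Sigma_2)H_2^{\mathsf T}=(H_1\Sigma_1)H_2^{\mathsf T}-H_1(H_2\Sigma_2)^{\mathsf T}$$

is a nonzero integer matrix. Some entry of $\Sigma_1-\Sigma_2$ therefore has modulus at least $(2a+4b\Delta)^{-2N}$.

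All diagonal entries of $\Sigma$ are at most $1/z\le b$. It suffices to estimate $\Sigma$ with relative accuracy $\varepsilon=(2a+4b\Delta)^{-2N}/(3b)$ and to return $A'$ for a network in the class whose $\Sigma$ is entrywise closest to the estimate. This takes $O(\varepsilon^{-2}\log N)$ snapshots. ∎
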